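# A short proof that the mini-max spanning forest problem is NP-hard

Claude

*Autonomous unpublished manuscript*

### Abstract

Yamada, Takahashi and Kataoka showed that the mini-max spanning forest problem is $\mathcal{NP}$-hard for two or more roots, relying on the hardness of PARTITION. We prove this theorem by one short reduction from satisfiability, in which only the weight of a single tree has to be examined to recover a truth assignment. The same construction serves every fixed number $r\ge 2$ of roots and gives hardness in the strong sense. A small modification covers bipartite graphs with unit weights.

**Keywords:** Spanning forest; Mini-max problem; Computational complexity; Satisfiability

## 1. Introduction

Suppose that several depots must share the maintenance of a supply network. Each site is to be linked to exactly one depot, and no depot should be responsible for too much line. Yamada, Takahashi and Kataoka [12] modelled situations of this kind as the *mini-max spanning forest problem* (MMSFP).

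An instance consists of a connected simple undirected graph $G=(V,E)$, a positive integer *weight* $w(e)$ for each edge, and a set $U=\{u_1,\dots,u_r\}\subseteq V$ of *roots*. A *$U$-rooted spanning forest* $F$ is a family of node-disjoint trees $T_1,\dots,T_r$ in $G$ that cover $V$, with $u_i$ in $T_i$. A tree may consist of its root alone. Writing $w(T)$ for the total edge weight of a tree $T$, the task is to minimize the *value*

$$w(F):=\max_{1\le i\le r} w(T_i). \tag{1}$$

The *parent* of a non-root node is the next node on the path in $F$ to its root.

With one root, the algorithms of Kruskal [9] and Prim [11] solve the problem in polynomial time. For $r\ge2$ it is $\mathcal{NP}$-hard [12, Theorem 1]. The proof in [12] observes that on a suitably weighted $K_{2,n}$ the problem is PARTITION in different notation. Reductions from PARTITION are also used for the unrooted problem in [4,10]. This last step is very short, and it remains the shorter one if the hardness of PARTITION is taken for granted. However, it leaves all the difficulty in that result, which is reached from satisfiability by five reductions in Karp [8] and by three in Garey and Johnson [6]. Both routes encode a combinatorial problem in the digits of exponentially large integers.

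Routes that avoid large integers are known for related problems. Dyer and Frieze [5] reduce three-dimensional matching to balanced connected partition. Cordone and Maffioli [3] prove strong hardness for a family of tree partition problems by reductions from satisfiability. Davari, Moura and Yaman [4, Theorem 3] reduce 3-SAT to unrooted MMSFP on bipartite graphs with unit weights. Their proof uses an extra gadget for each variable, an exact count of the nodes in both trees, and a further construction for more than two trees.

Our aim is to simplify the whole argument from Cook's theorem onward. Section 2 does this with one reduction, which needs no digit encoding, no balancing argument and no separate treatment of $r>2$. The underlying graph, a chain of literal pairs with clause nodes attached, is essentially that of van 't Hof, Paulusma and Woeginger [7] for the problem of two disjoint connected subgraphs. Bessy et al. [1, Theorem 14] use a closely related layered reduction for a balance condition on rooted spanning trees. What we add is the placement of all roots in the first layer, together with weights under which one inequality keeps every clause out of one tree. Section 3 treats unit weights, and Section 4 gives an example.

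## 2. $\mathcal{NP}$-hardness of MMSFP

Fix $r\ge2$. The only result we use is Cook's theorem [2,6], which states that the following problem is $\mathcal{NP}$-complete.

**SAT.** *Given variables $x_1,\dots,x_n$ and nonempty sets $C_1,\dots,C_m$ of literals over them, called clauses ($m,n\ge1$), is there a truth assignment under which every clause contains a true literal?*

Put $M:=m(n+1)$. The nodes of the graph $H$ are those of the *layers*

$$L_0:=U=\{u_1,\dots,u_r\},\qquad L_i:=\{x_i,\bar x_i\}\quad(1\le i\le n),$$

a node $z$, and *clause nodes* $c_1,\dots,c_m$. We join

- each node of $L_{i-1}$ to each node of $L_i$, with weight $1$ $(1\le i\le n)$;
- $z$ to both nodes of $L_n$, with weight $M$;
- $c_j$ to each literal of $C_j$, with weight $n+1$ $(1\le j\le m)$.

**Lemma 1.** *$H$ has a $U$-rooted spanning forest of value at most $M+n$ if and only if the clauses are satisfiable.*

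**Proof.** Given a satisfying assignment, let $T_1$ be the path from $u_1$ through the $n$ false literals to $z$. Let $T_2$ be the path from $u_2$ through the $n$ true literals, with each $c_j$ attached to one true literal of $C_j$. Leave any other roots isolated. Then $w(T_1)=n+M$ and $w(T_2)=n+m(n+1)=n+M$.

Conversely, take a forest of value at most $M+n$, and let $T$ be the tree containing $z$. An edge at $z$ already costs $T$ weight $M$. So $T$ contains no clause node, since an edge at such a node would cost another $n+1$. The path in $T$ from its root to $z$ must therefore pass through every layer. Choose a node of $T$ in each of $L_1,\dots,L_n$, and make the chosen literals false. Each $c_j$ lies outside $T$, and hence so does its parent. That parent is a literal of $C_j$ that was not chosen, so it is true. $\square$

The graph $H$ is simple and connected, and it can be built in polynomial time. Its weights are positive integers no larger than $m(n+1)$. Lemma 1 thus gives the theorem.

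**Theorem 1.** *For every fixed $r\ge2$, MMSFP with $r$ roots is $\mathcal{NP}$-hard, even in the strong sense.*

## 3. Bipartite graphs with unit weights

The following refinement is not needed for Theorem 1. It replaces heavy edges by pendant nodes, a standard device that is also used in [4,5].

**Corollary 1.** *For every fixed $r\ge2$, MMSFP with $r$ roots is $\mathcal{NP}$-hard on bipartite graphs in which every edge has weight $1$.*

**Proof.** By inserting unused variables, we may assume that $n$ is even and that only variables of even index occur in clauses. Build $H$, change every weight to $1$, and attach $M-1$ new leaves to $z$ and $n$ new leaves to each $c_j$. The resulting graph has polynomial size. It is bipartite, with the even layers and the new leaves forming one side.

In a $U$-rooted spanning forest, each new leaf belongs to the tree of its only neighbour, and the weight of a tree is its number of non-root nodes. Thus $z$ with its leaves contributes $M$ to its tree, and each $c_j$ with its leaves contributes $n+1$. For satisfiable clauses, the trees $T_1,T_2$ of Lemma 1, extended by the leaves, again have weight $M+n$.

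Conversely, in a forest of value at most $M+n$, the tree containing $z$ contains no clause node. A new leaf is neither an inner node of a path nor a parent, so the rest of the proof of Lemma 1 applies unchanged. $\square$

## 4. An illustrative example

We apply the construction of Section 2 with $r=n=2$ and the clauses

$$C_1=\{x_1,x_2\},\qquad C_2=\{\bar x_1,x_2\},\qquad C_3=\{\bar x_1,\bar x_2\}.$$

Here $M=9$, and the threshold is $11$. Make $x_1$ false and $x_2$ true. Then $T_1$ is the path $u_1,x_1,\bar x_2,z$, of weight $1+1+9=11$. The tree $T_2$ is the path $u_2,\bar x_1,x_2$, with $c_1,c_2$ attached to $x_2$ and $c_3$ attached to $\bar x_1$. Its weight is $1+1+3\cdot3=11$.

Now add $C_4=\{x_1,\bar x_2\}$, so that $M=12$ and the threshold is $14$. Any path through the layers from a root to $z$ contains both literals of some clause. That clause node is forced into the tree of $z$, whose weight is then at least $1+1+12+3=17$.

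## 5. Concluding remarks

We have derived the hardness theorem of [12], for each fixed $r\ge2$, directly from SAT. Since the weights are small, the proof also excludes an exact pseudo-polynomial algorithm unless $\mathcal P=\mathcal{NP}$, which a reduction from PARTITION cannot do. In view of [1,3,4,5], we claim no priority for strong hardness or for Corollary 1; the contribution is the short proof. We have not compared it in detail with the constructions in [3]. Finally, the graphs used in [12] happen to be planar. Planarity is not part of the theorem stated there, and our construction does not preserve it.
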